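# A Characterization of the Monotone Convergence Rates for Strong Separation by Step Functions

Claude

*Autonomous unpublished manuscript*

López, Wu, Ling and Qi approximate the strong separation problem for two bounded sets in $L_p([0,1])$, $1<p<\infty$, by restricting the separating functional to step functions on $k$ equal subintervals. They prove that the optimal values converge. We determine, up to constant factors, all the monotone rates at which this can happen. A positive nonincreasing null sequence $(\varepsilon_k)$ is such a rate for $p\ge2$ if and only if $\max_{j\le n}j^2\varepsilon_j^2=O(n^2\varepsilon_n)$, and for $p<2$ if and only if $\sum_{j\le n}j\varepsilon_j^{q}=O(n^2\varepsilon_n)$, where $q=p/(p-1)$. In particular, the error is never $o(k^{-2})$ unless the first subproblem is already exact. For rates between $k^{-2}$ and $k^{-1}$ we also give a characterization without assuming monotonicity.

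*Keywords:* Strong separation, semi-infinite programming, rate of convergence, saturation, lethargy

*Mathematics Subject Classification:* 90C48, 90C34, 41A25, 41A40

## 1. Introduction

The widest margin with which a hyperplane separates two families of functions is the value of an optimization problem whose unknown is itself a function. To compute it one has to discretize the unknown, and it is natural to ask how fast the resulting values can converge.

Let $1<p<\infty$ and $1/p+1/q=1$. We write $L_p=L_p([0,1])$ and $\langle u,x\rangle=\int_0^1ux\,dt$; other intervals reduce to this one by a change of variable. Given nonempty bounded sets $F,G\subset L_p$, consider the problem introduced in [6]:

$$
\begin{array}{lll}
(P)&\text{Inf}&\beta-\alpha\\
&\text{s.t.}&\langle u,f\rangle+\alpha\le0,\ f\in F,\\
&&\langle u,g\rangle+\beta\ge0,\ g\in G,\\
&&\|u\|_q\le1,\ \alpha,\beta\in\mathbb R.
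\end{array}
$$

Its optimal value $v(P)$ is negative exactly when $F$ and $G$ can be strongly separated.

Let $E_k$ be the space of functions that are constant on each cell $D_i^k=\,](i-1)/k,\,i/k[$, $i=1,\dots,k$, and let $(P_k)$ be $(P)$ with the extra constraint $u\in E_k$. Algorithm (B) of López, Wu, Ling and Qi [8] solves $(P_1),(P_2),\dots$ until a negative value appears. It is justified by [8, Proposition 3.2], according to which the *errors*

$$\Delta_k:=v(P_k)-v(P)\ge0$$

tend to zero. No rate is given there. Our subject is the whole sequence $(\Delta_k)$. It need not be monotone, because the spaces $E_k$ are not nested, so we also consider its envelope $\Delta_k^*:=\sup_{l\ge k}\Delta_l$.

**Definition 1.1.** A positive sequence $\varepsilon=(\varepsilon_k)$ is an *attainable rate* in $L_p$ if $\Delta_k\asymp\varepsilon_k$ for some nonempty bounded sets $F,G\subset L_p$. Here $\asymp$ means that the quotient stays between two positive constants for all $k\ge1$.

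Our main result is stated in terms of

$$
\Phi_n(\varepsilon):=\begin{cases}\displaystyle\max_{1\le j\le n}j^2\varepsilon_j^2,&\text{if }p\ge2,\\[2mm] \displaystyle\sum_{j=1}^nj\,\varepsilon_j^{\,q},&\text{if }1<p<2.\end{cases}
$$

**Theorem 1.2.** *Let $1<p<\infty$, and let $\varepsilon$ be a positive nonincreasing sequence tending to zero. The following statements are equivalent:*

*(a) $\varepsilon$ is an attainable rate in $L_p$;*

*(b) $\Delta_k^*\asymp\varepsilon_k$ for some nonempty bounded sets $F,G\subset L_p$;*

*(c) $\Phi_n(\varepsilon)=O(n^2\varepsilon_n)$.*

*When they hold, one can take $F=\{0\}$ and $G$ countable in (a).*

We shall see that the envelope of any problem is either identically zero or positive. Thus the theorem describes, up to constants, the envelopes of all problems with bounded data. Among the powers $k^{-\gamma}$, $\gamma>0$, it admits exactly those with $\gamma\le2$. It also shows that the error can, infinitely often, fall for good in a single iteration from a level $\eta$ to the level $\eta^{\max\{2,q\}}$, and that no larger exponent is possible. The class of monotone attainable rates is the same for all $p\ge2$, whereas for $p\le2$ it determines $p$.

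The closest earlier work concerns the approximation of a single function. If $p=2$, $F=\{f\}$ and $G=\{g\}$, then $\Delta_k$ is comparable to the squared distance from $g-f$ to $E_k$, and the question belongs to the theory of splines with equally spaced knots. Saturation and inverse theorems in that theory are due to Gaier [5], Richards [12], and Butler and Richards [3], among others; see [4, Chapter 12]. The problem of prescribing approximation errors goes back to Bernstein's lethargy theorem [2]. For infinite-dimensional linear programs, [10, Theorem 3.3] bounds the error in the optimal value from above by a multiple of the approximation error of a solution.

These results do not determine the order of $\Delta_k$. Already for $p=2$, the error is only confined between the square and the first power of the approximation error of the solution, and it can move from one bound to the other. We know of no earlier characterization of the rates that result.

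In Section 2 we prove lower bounds valid for every individual problem, which give (b)$\Rightarrow$(c). In Section 3 we construct the sets needed for (c)$\Rightarrow$(a), by different methods for $p\ge2$ and $p<2$. There we also give examples and treat nonmonotone rates between $k^{-2}$ and $k^{-1}$.

## 2. Lower bounds

In this section $c$ and $C$ denote positive constants depending only on $p$. Let $K$ be the closed convex hull of $G-F$, and put

$$\varphi(u):=\inf_{x\in K}\langle u,x\rangle,\qquad R:=\sup_{x\in K}\|x\|_p.$$

Eliminating $\alpha$ and $\beta$, we get

$$d:=-v(P)=\max_{\|u\|_q\le1}\varphi(u),\qquad d_k:=-v(P_k)=\max_{u\in E_k,\ \|u\|_q\le1}\varphi(u).$$

Thus $0\le d_k\le d$ and $\Delta_k=d-d_k$. By the separation theorem and reflexivity, $d=\min_{x\in K}\|x\|_p$.

Let $\Pi_k$ replace a function by its mean on each cell $D_i^k$. It is a self-adjoint projection onto $E_k$ and a contraction in every $L_r$. For $1\le r<\infty$, Jensen's inequality gives

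$$\|h-\Pi_kh\|_r^r\le k\sum_{i=1}^k\iint_{D_i^k\times D_i^k}|h(t)-h(t')|^r\,dt\,dt'.\tag{1}$$

For $r=2$ the left side is exactly half the right side. If $h$ is Lipschitz, we also have

$$\|h-\Pi_kh\|_r\le k^{-1}\|h'\|_r.\tag{2}$$

Write $a^{[\theta]}:=|a|^\theta\operatorname{sign}a$. Considering equal and opposite signs separately, one checks that for $0<\theta\le1$ and $a\neq0$,

$$|a^{[\theta]}-b^{[\theta]}|\le2\min\{|a-b|^\theta,\ |a|^{\theta-1}|a-b|\}.\tag{3}$$

The function $\Psi(b,a):=|b|^q-|a|^q-q\,a^{[q-1]}(b-a)$ satisfies

$$c\,|b^{[q/2]}-a^{[q/2]}|^2\le\Psi(b,a)\le C\,|b^{[q/2]}-a^{[q/2]}|^2.\tag{4}$$

Indeed, the case $a=0$ is trivial, and by homogeneity we may take $a=1$. Both expressions are then positive for $b\ne1$, and their quotient has positive finite limits at $1$ and at $\pm\infty$. Estimates of this kind are familiar from the numerical analysis of the $p$-Laplacian [1].

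**Lemma 2.1.** *Suppose that $d=1$. Let $\bar u$ maximize $\varphi$ on the unit ball of $L_q$, and put $w:=\bar u^{[q/2]}$. Then $\|w\|_2=1$ and, for every $k$,*

$$c\,\|w-\Pi_kw\|_2^2\le\Delta_k\le R\,\|\bar u-\Pi_k\bar u\|_q.$$

**Proof.** The second inequality holds because $\Pi_k\bar u$ is feasible and $\varphi$ is $R$-Lipschitz.

Take $\bar x\in K$ with $\|\bar x\|_p=1$. Since $1=\varphi(\bar u)\le\langle\bar u,\bar x\rangle\le1$, equality holds in Hölder's inequality. So $\|\bar u\|_q=\|w\|_2=1$ and $\bar x=\bar u^{[q-1]}$. If $d_k=0$, the first inequality is clear. Otherwise $d_k=\varphi(s)$ for some $s\in E_k$ with $\|s\|_q=1$, and

$$\int_0^1\Psi(s,\bar u)\,dt=q\,(1-\langle s,\bar x\rangle)\le q\Delta_k.$$

Since $s^{[q/2]}\in E_k$, the conclusion follows from (4). □

The next lemma is an averaged form of the classical inverse estimates for uniform partitions (compare [3] and [4, Chapter 12]).

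**Lemma 2.2.** *For every $w\in L_2$ and $n\ge1$ there is a Lipschitz function $h$ such that*

$$\|w-h\|_2^2+n^{-2}\|h'\|_2^2\le\frac Cn\sum_{k=n}^{3n}\|w-\Pi_kw\|_2^2.$$

**Proof.** Put $\delta=1/(24n)$. We claim that any irrational points $t<t'$ of $[0,1]$ with $t'-t\le\delta$ share a cell of the $k$-th partition for at least $n/2$ values of $k\in[n,3n]$.

By reflection, assume $t\le1/2$. If $t'<1/(3n)$, every such $k$ works. Otherwise $t>1/(4n)$, so $r:=\lceil1/(4t)\rceil$ satisfies $r\le n$ and $1/4\le rt\le3/4$. If a node $i/k$ with $k\le3n$ separates the points, then $kt\in[i-1/8,i]$. This cannot happen for both $k$ and $k+r$, since $rt$ would then be within $1/8$ of an integer. Hence each of the $n$ pairs $\{k,k+r\}$, $n\le k<2n$, contains an index that works. Each index belongs to at most two pairs, which proves the claim.

Let $\Omega$ be the integral of $|w(t)-w(t')|^2$ over $|t-t'|\le\delta$. The claim and the case $r=2$ of (1) give

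$$\sum_{k=n}^{3n}\|w-\Pi_kw\|_2^2\ge\frac{n^2}4\,\Omega.$$

Now let $N=48n$, and let $a_i$ be the mean of $w$ on $D_i^N$. Let $h$ interpolate linearly the values $a_i$ at the midpoints of these cells, and be constant on the two outer half-cells. Points of adjacent cells are at distance at most $\delta$, so Jensen's inequality gives

$$\|h'\|_2^2=N\sum_i|a_{i+1}-a_i|^2\le N^3\Omega.$$

Moreover $\|h-\Pi_Nw\|_2\le\|h'\|_2/N$ and, by (1), $\|w-\Pi_Nw\|_2^2\le N\Omega$. Hence $\|w-h\|_2^2+n^{-2}\|h'\|_2^2\le Cn\Omega$, as required. □

For $p<2$ we need a signed, one-dimensional case of a theorem of Mironescu [9]. We include a short proof.

**Lemma 2.3.** *Let $q>2$, let $h$ be Lipschitz on $[0,1]$, and put $z=h^{[2/q]}$. Then*

$$\int_0^1\!\!\int_0^1\frac{|z(t)-z(t')|^q}{|t-t'|^3}\,dt\,dt'\le C\|h'\|_2^2.$$

**Proof.** Let $m(t)=\sup_{t'\ne t}|h(t)-h(t')|/|t-t'|$. The Hardy–Littlewood maximal inequality gives $\|m\|_2\le C\|h'\|_2$. By symmetry it suffices to integrate over $|h(t')|\le|h(t)|$. Fix $t$ with $a:=|h(t)|>0$ and $m(t)>0$; other values of $t$ contribute nothing. With $\rho=|t-t'|$, inequality (3) yields

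$$|z(t)-z(t')|^q\le C\min\{a^2,\ a^{2-q}m(t)^q\rho^q\}.$$

Integrating against $\rho^{-3}d\rho$ and splitting at $\rho=a/m(t)$, we obtain at most $Cm(t)^2$, because $q>2$. It remains to integrate in $t$. □

**Proposition 2.4.** *If $F$ and $G$ are bounded and $d>0$, then for every $n\ge1$,*

$$3\Delta_n^*\ \ge\ \frac1n\sum_{k=n}^{3n}\Delta_k\ \ge\ \frac{c\,d}{n^2}\,\Phi_n(\Delta^*/R).\tag{5}$$

**Proof.** The first inequality is clear. For the second we may assume $d=1$ by scaling. Let $S$ be the middle term of (5). Lemmas 2.1 and 2.2 provide $h$ with

$$\|w-h\|_2^2\le CS,\qquad\|h'\|_2^2\le Cn^2S.$$

Suppose first that $q\le2$. For $j\le n$ and $l\ge j$, (2) gives

$$\|w-\Pi_lw\|_2\le\|w-h\|_2+j^{-1}\|h'\|_2\le C\,\frac nj\sqrt S.\tag{6}$$

The function $s=(\Pi_lw)^{[2/q]}$ belongs to $E_l$. By the mean value theorem and Hölder's inequality,

$$\|\bar u-s\|_q^q\le C\int_0^1(|w|+|\Pi_lw|)^{2-q}\,|w-\Pi_lw|^q\,dt\le C\|w-\Pi_lw\|_2^q.$$

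Since $\|\bar u-\Pi_l\bar u\|_q\le2\|\bar u-s\|_q$, Lemma 2.1 and (6) give $j^2(\Delta_j^*/R)^2\le Cn^2S$. This is (5).

Suppose now that $q>2$, and put $z=h^{[2/q]}$. By (3), $\|\bar u-z\|_q^q\le CS$. Lemma 2.1 gives

$$\Delta_l/R\le2\|\bar u-z\|_q+\|z-\Pi_lz\|_q.$$

Two points of the same cell $D_i^l$ satisfy $l\le1/|t-t'|$. Applying (1) for all $l\ge j$, we therefore get

$$(\Delta_j^*/R)^q\le CS+C\iint_{|t-t'|\le1/j}\frac{|z(t)-z(t')|^q}{|t-t'|}\,dt\,dt'.$$

Multiply by $j$ and sum over $j\le n$. Since $\sum_{j\le1/\rho}j\le\rho^{-2}$, Lemma 2.3 yields

$$\Phi_n(\Delta^*/R)\le Cn^2S+C\|h'\|_2^2\le Cn^2S.\qquad\square$$

Note that $\Delta_1^*=\Delta_1$, because $E_1\subset E_k$. If $\Delta_1>0$, the term $j=1$ in (5) shows that $\inf_n n^2\Delta_n^*>0$. The following statement, modelled on Gaier's theorem [5], limits what can be gained along subsequences.

**Proposition 2.5.** *If $F$ and $G$ are bounded and $\Delta_r>0$, then*

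$$\liminf_{k\to\infty}k^2(\Delta_k+\Delta_{k+r})>0.$$

*Consequently, if all the errors are positive, every subsequence $k_1<k_2<\cdots$ with $\Delta_{k_i}=o(k_i^{-2})$ satisfies $k_{i+1}-k_i\to\infty$.*

**Proof.** We may assume $d=1$. Let $Y$ be smooth and compactly supported in a cell $D_i^r$. Then $Y=\psi\sin(\pi rt)$ with $\psi$ smooth, and $Y=Y_1-Y_2$, where

$$Y_1=\psi\sin(\pi(k+r)t)\cos(\pi kt),\qquad Y_2=\psi\cos(\pi(k+r)t)\sin(\pi kt).$$

The function $Y_1$ vanishes at all nodes of the $(k+r)$-th partition, so $Y_1'$ annihilates $E_{k+r}$. Likewise $Y_2'$ annihilates $E_k$. Both derivatives have $L_2$-norm $O(k)$, and Lemma 2.1 gives

$$|\langle w,Y'\rangle|=O\big(k\sqrt{\Delta_k+\Delta_{k+r}}\big).$$

If the lower limit were zero, then $\langle w,Y'\rangle=0$ for all such $Y$. Hence $w$ and $\bar u$ would belong to $E_r$, and $\Delta_r=0$. The last assertion follows because no gap $r$ can occur infinitely often. □

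## 3. Prescribed rates in $L_p([0,1])$

From now on $C$ may also depend on the sequence $\varepsilon$, but never on the running indices. We shall use two consequences of integration by parts, for a smooth $Y$ with $Y(0)=Y(1)=0$. First, $Y'$ annihilates $E_k$ if $Y$ vanishes at all the nodes $i/k$. Second, if $s\in E_l$ has jump $[s]_i$ at $i/l$, then

$$\langle s,Y'\rangle=-\sum_{i=1}^{l-1}[s]_i\,Y(i/l).\tag{7}$$

All our constructions rest on the next lemma. The function $y_k$ forces an error in $(P_k)$, and condition (iii) keeps it from forcing too large an error in the other subproblems.

**Lemma 3.1.** *Let $\varepsilon$ be a bounded positive sequence. Suppose that $u\in L_q\setminus\{0\}$, $s_l\in E_l$ and $y_k\in L_p$ satisfy, for all $k,l\ge1$:*

*(i) $\|s_l\|_q^q\le\|u\|_q^q+C\varepsilon_l$ and $\langle u-s_l,u^{[q-1]}\rangle\le C\varepsilon_l$;*

*(ii) $\|y_k\|_p\le C$, $y_k$ annihilates $E_k$, and $\langle u,y_k\rangle=\varepsilon_k$;*

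*(iii) $\langle u-s_l,y_k\rangle\le C\varepsilon_l$.*

*Then $\varepsilon$ is attainable, with $F=\{0\}$ and $G$ countable.*

**Proof.** Dividing $u$ and $s_l$ by $\|u\|_q$, and multiplying $y_k$ by this number, we may assume $\|u\|_q=1$. Fix $\kappa>0$ with $\kappa\varepsilon_k\le1$ for all $k$. Let $F=\{0\}$ and $G=\{x_0,x_1,\dots\}$, where

$$x_0:=u^{[q-1]},\qquad x_k:=(1-\kappa\varepsilon_k)x_0+\kappa y_k.$$

The set $G$ is bounded, $\|x_0\|_p=1$, and $\langle u,x_k\rangle=1$ for all $k\ge0$. Hence $d=1$. If $s\in E_k$ and $\|s\|_q\le1$, then $\langle s,x_k\rangle\le1-\kappa\varepsilon_k$. Therefore $\Delta_k\ge\kappa\varepsilon_k$.

On the other hand, $\langle s_l,x_0\rangle\ge1-C\varepsilon_l$, and for $k\ge1$,

$$\langle s_l,x_k\rangle\ge(1-\kappa\varepsilon_k)(1-C\varepsilon_l)+\kappa(\varepsilon_k-C\varepsilon_l)\ge1-C(1+\kappa)\varepsilon_l.$$

Thus, for some constant $C_0$,

$$\varphi(s_l)\ge1-C_0\varepsilon_l,\qquad\|s_l\|_q\le1+C_0\varepsilon_l.\tag{8}$$

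Testing with $s_l/(1+C_0\varepsilon_l)$ gives $\Delta_l\le2C_0\varepsilon_l$. □

Neither attainability nor condition (c) is affected when $\varepsilon$ is changed by bounded factors. In the next two proofs we therefore assume that all $\varepsilon_k$ are integer powers of $2$, and that any fixed number of initial terms are equal.

**Proposition 3.2.** *If $p\ge2$, every positive nonincreasing null sequence satisfying (c) is attainable.*

**Proof.** *Step 1: selection of frequencies.* We use a lacunary selection of the type introduced by Oskolkov [11]. Assume $\varepsilon_1=\varepsilon_2$, and order the pairs $(\varepsilon_{2N},N\varepsilon_{2N})$, $N=1,2,4,\dots$, coordinatewise. Since $\varepsilon_k\to0$, each pair is dominated by only finitely many others, and hence by a maximal one. Let $N_1<N_2<\cdots$ be the finite or infinite list of indices of maximal pairs, and put

$$A_j=\varepsilon_{2N_j},\qquad B_j=N_jA_j.$$

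Maximal pairs are incomparable and their entries are powers of $2$. So $A_{j+1}\le A_j/2$ and $B_{j+1}\ge2B_j$.

Define $\omega_k:=\max_j\min\{A_j,B_j/k\}$. Then

$$\varepsilon_k\le4\omega_k,\qquad\omega_k^2\le C\varepsilon_k,\qquad\sum_j\min\{A_j,B_j/k\}\le4\omega_k.\tag{9}$$

For the first inequality, take the power of two $N$ with $2N\le\max\{k,2\}<4N$. A maximal pair dominating that of $N$ satisfies $\varepsilon_k\le A_j$ and $k\varepsilon_k\le4B_j$. For the second, note that $A_j^2\le\varepsilon_1\varepsilon_k$ if $k\le2N_j$, while $B_j^2\le\Phi_k(\varepsilon)\le Ck^2\varepsilon_k$ if $k>2N_j$. The third follows by summing two geometric series.

*Step 2: the functions $u$ and $s_l$.* Let

$$u(t):=1+\sum_jA_j(1+\cos\pi N_jt)\ \ge1.$$

For $2N<l$, put $\vartheta=\pi N/(2l)$, and let $c_{N,l}\in E_l$ take the value $(\vartheta/\sin\vartheta)\cos((2i-1)\vartheta)$ on $D_i^l$. Then $\|c_{N,l}-\cos\pi Nt\|_\infty\le CN/l$, and the jump of $c_{N,l}$ at $i/l$ is $-(\pi N/l)\sin(\pi Ni/l)$. Define

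$$s_l:=\gamma_l+\sum_{j:\,2N_j<l}A_jc_{N_j,l},$$

where the constant $\gamma_l$ is chosen so that $\langle u-s_l,u^{q-1}\rangle=0$.

By (9), $u-s_l$ differs from a constant by at most $C\omega_l$. It has mean zero against a positive weight, so $\|u-s_l\|_\infty\le C\omega_l$. Using (4), then (3) with $\theta=q/2\le1$ and $u\ge1$, we get

$$\|s_l\|_q^q-\|u\|_q^q=\int_0^1\Psi(s_l,u)\,dt\le C\omega_l^2\le C\varepsilon_l.$$

This proves (i).

*Step 3: the functions $y_k$.* For $m\in\mathbb Z$ write $\widehat h(m):=2m\int_0^1h(t)\cos(\pi mt)\,dt$. This expression vanishes when $h$ is constant. We have $\widehat u(\pm N_i)=\pm B_i$, and $\widehat u(m)=0$ for all other $m$. By (7),

$$\widehat{c_{N,l}}(m)=\frac{2N}l\sum_{i=1}^{l-1}\sin\frac{\pi Ni}l\sin\frac{\pi mi}l=N\big(\mathbf 1_{m\equiv N}-\mathbf 1_{m\equiv-N}\big),\tag{10}$$

the congruences being modulo $2l$.

Fix $k$, and choose $j$ attaining the maximum in $\omega_k$. If $i>j$, then

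$$\min\{A_i,B_i/k\}\le B_j/k\le B_i/(2k).$$

This forces $A_i\le B_i/(2k)$, that is, $N_i\ge2k$. With $N:=N_j$ and $M:=2k-N$, it follows that

$$N+|M|\le2\max\{k,N\},\qquad N_i>\max\{N,|M|\}\ \text{ for }i>j.\tag{11}$$

Put $L(h):=\widehat h(N)+\widehat h(M)$. Since $M\ne-N$, (11) shows that $\widehat u(M)$ is $0$, $B_j$, or $\pm B_i$ with $i<j$. Thus $L(u)\ge B_j/2$. Define

$$y_k:=\frac{2\varepsilon_k}{L(u)}\,(N\cos\pi Nt+M\cos\pi Mt),$$

so that $\langle h,y_k\rangle=\varepsilon_kL(h)/L(u)$ for every $h$. The function $y_k$ is a multiple of the derivative of $\sin\pi Nt+\sin\pi Mt$, which vanishes at every node $i/k$. By (9) and (11),

$$\|y_k\|_\infty\le\frac{8\varepsilon_k\max\{k,N\}}{B_j}=\frac{8\varepsilon_k}{\omega_k}\le32.$$

This proves (ii).

*Step 4: verification of (iii).* Suppose that $l\le\max\{k,2N\}$. Then $\varepsilon_l\ge\min\{\varepsilon_k,A_j\}\ge\varepsilon_k/4$. Only indices $i\le j$ occur in $s_l$, so (10) gives $|L(s_l)|\le2\sum_{i\le j}B_i\le8L(u)$. Hence

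$$\langle u-s_l,y_k\rangle\le9\varepsilon_k\le36\varepsilon_l.$$

Suppose instead that $l>\max\{k,2N\}$, and let $m\in\{N,M\}$. All indices $i\le j$ occur in $s_l$. By (11), those that do not occur contribute nothing to $\widehat u(m)$. Every index $i$ that does occur satisfies $|m|+N_i<2l$: for $i\le j$ this sum is at most $2\max\{k,N\}$, and for $i>j$ it is less than $2N_i<l$. The congruences in (10) therefore reduce to equalities, and $\widehat{s_l}(m)=\widehat u(m)$. So $\langle u-s_l,y_k\rangle=0$, and Lemma 3.1 applies. □

For $p<2$, condition (c) allows steeper drops. To realize them we exploit the flatness of $|a|^q$ at $a=0$, placing the components of $u$ on disjoint sets.

**Proposition 3.3.** *If $1<p<2$, every positive nonincreasing null sequence satisfying (c) is attainable.*

**Proof.** *Step 1: selection of scales.* Fix smooth functions $T,W:\mathbb R\to[0,1]$ such that:

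- $T$ is supported in $[0.01,0.99]$, and $T(t)=t$ on $[0.02,0.98]$;
- $W$ is supported in $[0.03,0.97]$, and $W=1$ on $[0.05,0.95]$.

For $I=\,]a,a+\delta[$, write $T_I(t)=T((t-a)/\delta)$, and define $W_I$ likewise. Put $\delta_j=2^{7-j}$ and $\mu_j=j^2\delta_j$. Let $j_0$ be large, depending only on $W$; in particular, let $\sum_{j\ge j_0}\mu_j\le0.1$.

Assume that $\varepsilon_k$ is constant for $k\le2^{j_0}$. Define

$$J:=\{j:\varepsilon_{2^{j+1}}<\varepsilon_{2^j}\},\qquad A_j:=\varepsilon_{2^j}.$$

The set $J$ is infinite, its elements are at least $j_0$, and $A_j$ is at least halved from each element to the next. Below, $j$ always belongs to $J$. We have

$$\sum_{2^j\ge l}A_j^q+l^{-2}\sum_{2^j<l}4^jA_j^q\le C\varepsilon_l.\tag{12}$$

Indeed, the first sum is at most $2\varepsilon_l^q$. The second term is controlled by (c), since $4^{j-1}A_j^q\le\sum_{2^{j-1}<i\le2^j}i\varepsilon_i^q$.

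*Step 2: selection of supports.* Write $Q_l(Y):=l^{-1}\sum_{i=1}^lY(i/l)$. We choose, successively for $j\in J$, a family $\mathcal I_j$ of $j^2$ open dyadic subintervals of $[0,1]$ of length $\delta_j$. All chosen intervals are to be pairwise disjoint, and the functions

$$Y_{j,k}(t):=\sin^2(\pi kt)\sum_{I\in\mathcal I_j}W_I(t),\qquad1\le k<2^{j+1},$$

are to satisfy

$$Q_l(Y_{j,k})\ge\mu_j/5\quad\text{whenever }\max\{k,2^j\}<l\le4^j.\tag{13}$$

Call a dyadic interval of length $\delta_j$ *free* if it misses the intervals chosen earlier. The free intervals have total length at least $0.9$. Fix $k$ and $l$ as in (13), and note that $l\delta_j>128$. A free interval $I$ contains at least $0.9\,l\delta_j-1\ge0.89\,l\delta_j$ nodes $i/l$ at which $W_I=1$. Altogether there are at least $0.8\,l$ such nodes. Since $0<k<l$, we have $\sum_{i=1}^l\sin^2(\pi ki/l)=l/2$, and these nodes contribute at least $0.3\,l$ to the sum. Thus the numbers

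$$\xi(I):=\delta_j^{-1}Q_l\big(W_I\sin^2(\pi kt)\big)$$

have mean at least $0.3$ over the free intervals. They lie in $[0,1]$, because the support of $W_I$ contains at most $0.94\,l\delta_j+1\le l\delta_j$ nodes.

Choose $j^2$ free intervals at random without replacement. Hoeffding's inequality [7, Section 6] states that the mean of such a sample of size $m$, drawn from numbers in $[0,1]$, falls below the population mean by at least $\eta$ with probability at most $e^{-2m\eta^2}$. So (13) fails for our pair $(k,l)$ with probability at most $e^{-j^2/50}$. There are at most $2^{3j+1}$ pairs. Hence a suitable family exists if $j_0$ is large.

We have $\|Y_{j,k}''\|_1\le C_1\mu_j4^j$, with $C_1$ depending only on $W$. The error estimate for the trapezoidal rule gives

$$\Big|Q_l(Y_{j,k})-\int_0^1Y_{j,k}\Big|\le C_1\mu_j4^j/l^2.\tag{14}$$

For $l\ge4^j$ the right side is at most $\mu_j/20$, if $j_0$ is large. Comparing with (13) at $l=4^j$, we see that $\int Y_{j,k}\ge3\mu_j/20$, and that $Q_l(Y_{j,k})\ge\mu_j/10$ for all $l>\max\{k,2^j\}$. With $\lambda_{j,l}:=1+10C_14^j/l^2$, inequality (14) now yields

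$$\lambda_{j,l}\,Q_l(Y_{j,k})\ge\int_0^1Y_{j,k}\quad\text{for all }l>\max\{k,2^j\}.\tag{15}$$

*Step 3: the functions $u$ and $s_l$.* Define

$$u_j:=A_j\mu_j^{-1/q}\sum_{I\in\mathcal I_j}T_I,\qquad u:=\sum_ju_j,\qquad s_l:=\sum_{2^j<l}\lambda_{j,l}\,\Pi_lu_j.$$

Since $\|u_j\|_q=A_j\|T\|_q$, we have $u\in L_q\setminus\{0\}$. If $2^j<l$ and $I\in\mathcal I_j$, then $1/l<0.01\delta_j$, so $\Pi_lT_I$ vanishes outside $I$. Terms with different $j$ therefore have disjoint supports. By (12),

$$\|s_l\|_q^q\le\sum_{2^j<l}\lambda_{j,l}^q\|u_j\|_q^q\le\|u\|_q^q+Cl^{-2}\sum_{2^j<l}4^jA_j^q\le\|u\|_q^q+C\varepsilon_l.$$

As $q>2$, the function $T^{q-1}$ is Lipschitz, and (2) gives

$$\langle u_j-\Pi_lu_j,u_j^{q-1}\rangle=\langle u_j-\Pi_lu_j,\ u_j^{q-1}-\Pi_l(u_j^{q-1})\rangle\le C\,4^jA_j^q/l^2.$$

Since $u_j\ge0$ and $\lambda_{j,l}\ge1$, we obtain

$$\langle u-s_l,u^{q-1}\rangle\le\sum_{2^j\ge l}\|u_j\|_q^q+Cl^{-2}\sum_{2^j<l}4^jA_j^q\le C\varepsilon_l.$$

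This proves (i).

*Step 4: the functions $y_k$.* Given $k$, with $2^i\le k<2^{i+1}$, let $j$ be the least element of $J$ with $j\ge i$. Then $k<2^{j+1}$ and $\varepsilon_k\le\varepsilon_{2^i}=A_j$. On the support of $Y:=Y_{j,k}$, the function $u$ has constant slope $\sigma:=A_j\mu_j^{-1/q}/\delta_j$. Put

$$y_k:=-\frac{\varepsilon_k\,Y'}{\sigma\int_0^1Y}.$$

Then $\langle u,y_k\rangle=\varepsilon_k$, and $y_k$ annihilates $E_k$. From $\|Y'\|_p\le C2^j\mu_j^{1/p}$ and $\int Y\ge3\mu_j/20$ we get $\|y_k\|_p\le C\varepsilon_k/A_j\le C$. This proves (ii).

If $l\le2^j$, then $\langle s_l,y_k\rangle=0$. If $l>2^j$, then $u_j$ is affine with slope $\sigma$ on the two cells adjacent to any node of the $l$-th partition in the support of $Y$. The jump of $\Pi_lu_j$ at such a node is $\sigma/l$, and (7) gives

$$\langle s_l,y_k\rangle=\varepsilon_k\,\frac{\lambda_{j,l}\,Q_l(Y)}{\int_0^1Y}\ge0.$$

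For $l\le\max\{k,2^j\}$ it follows that $\langle u-s_l,y_k\rangle\le\varepsilon_k\le\varepsilon_l$. For larger $l$, (15) gives $\langle u-s_l,y_k\rangle\le0$. This proves (iii), and Lemma 3.1 applies. □

**Proof of Theorem 1.2.** Statement (a) implies (b) because $\varepsilon$ is nonincreasing. If (b) holds, then $d>0$ and Proposition 2.4 gives (c). Propositions 3.2 and 3.3 show that (c) implies (a), with the sets of Lemma 3.1. □

The following examples show how the criterion depends on $p$.

**Example 3.4.** Let $r=\max\{2,q\}$, $\gamma>1$ and $\eta_i=2^{-\gamma^i}$, so that $\eta_{i+1}=\eta_i^\gamma$. Choose integers $0=n_0<n_1<\cdots$ with $n_{i+1}^2\eta_{i+1}^r\ge2n_i^2\eta_i^r$, and put $\varepsilon_k=\eta_i$ for $n_{i-1}<k\le n_i$. For $n_i<n\le n_{i+1}$,

$$\tfrac12n_i^2\eta_i^r\le\Phi_n(\varepsilon)\le2n_i^2\eta_i^r+n^2\eta_{i+1}^r.$$

The upper bound gives (c) when $\gamma\le r$. The lower bound at $n=n_i+1$ excludes it when $\gamma>r$. So this staircase is attainable exactly when $\gamma\le\max\{2,q\}$.

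**Example 3.5.** For $p<2$, the sum in $\Phi_n$ cannot be replaced by $\max_{j\le n}j^2\varepsilon_j^q$. Take integers $n_1=1$ and $n_{i+1}\ge(i+1)n_i^q$. Put $\varepsilon_1=1$ and

$$\varepsilon_k=\min\{k^{-2/q},\,n_i^{-2}\},\qquad n_i<k\le n_{i+1}.$$

Then $j^2\varepsilon_j^q\le1\le n^2\varepsilon_n$ for all $j$ and $n$. However, at $n=n_{i+1}+1$ we have $n^2\varepsilon_n\le4$, whereas $\Phi_n(\varepsilon)\ge\sum_{n_i^q<j\le n_{i+1}}1/j\to\infty$. This sequence is not attainable.

We do not characterize all nonmonotone rates. Between $k^{-2}$ and $k^{-1}$, however, divisibility is the only restriction.

**Proposition 3.6.** *Let $1<p<\infty$, and suppose that $\inf_kk^2\varepsilon_k>0$ and $\sup_kk\varepsilon_k<\infty$. Then $\varepsilon$ is attainable if and only if there is a constant $C$ such that $\varepsilon_k\le C\varepsilon_l$ whenever $l$ divides $k$.*

**Proof.** If $l$ divides $k$, then $E_l\subset E_k$ and $\Delta_k\le\Delta_l$. This proves necessity. For sufficiency take

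$$u(t)=1+t,\qquad s_l=\Pi_lu,\qquad y_k=-2\varepsilon_k(\sin^2\pi kt)'.$$

We have $\|s_l\|_q\le\|u\|_q$. Applying (2) to $u$ and $u^{q-1}$ gives $\langle u-s_l,u^{q-1}\rangle\le Cl^{-2}$. So condition (i) of Lemma 3.1 holds. Condition (ii) follows from $\|y_k\|_\infty=2\pi k\varepsilon_k$ and integration by parts. Finally, (7) gives $\langle s_l,y_k\rangle=2\varepsilon_kQ_l(\sin^2\pi kt)$. This equals $0$ if $l$ divides $k$, and $\varepsilon_k$ otherwise, which proves (iii). □

For instance, there is a problem whose error is of order $1/k$ when $k$ is prime and of order $1/k^2$ otherwise.

**Remark 3.7.** The constructions also prescribe the running time of Algorithm (B) as the margin shrinks. Keep the set $G$ of Lemma 3.1 and take $F=\{(1-\delta)x_0\}$ with $0<\delta<1$, so that $v(P)=-\delta$. If $\kappa\varepsilon_k\ge\delta$, the convex hull of $G-F$ contains a multiple of $y_k$, and $v(P_k)=0$. If $2C_0\varepsilon_k<\delta$, then (8) gives $v(P_k)<0$. Hence the algorithm stops between the first index with $\varepsilon_k<\delta/\kappa$ and the first index with $\varepsilon_k<\delta/(2C_0)$.

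**Remark 3.8.** In $L_2$, the drops of Example 3.4 require infinitely many constraints. Let $F$ and $G$ be finite and $d=1$, so that $w=\bar u=\bar x$. For large $k$, every $z$ in the finite-dimensional span of $K$ satisfies $\|z-\Pi_kz\|_2^2\le\|z\|_2^2/2$. If $w+z\in K$, then $\|w+z\|_2^2\ge1+\|z\|_2^2$, and so

$$\|\Pi_k(w+z)\|_2^2\ge1-2\|w-\Pi_kw\|_2^2.$$

Since $d_k=\min_{x\in K}\|\Pi_kx\|_2$, we get $\Delta_k\le2\|w-\Pi_kw\|_2^2$. Now (6) gives $\Delta_k^*=O(\Delta_{k+1}^*)$.

**Remark 3.9.** The relation $\Delta_k\asymp\varepsilon_k$ in Theorem 1.2(a) cannot be strengthened to equality. If $d_k>0$, strict convexity of $L_q$ makes the maximizer for $d_k$ unique. So if $d_2=d_3=d_6>0$, the three maximizers coincide and belong to $E_2\cap E_3=E_1$. The pattern $\Delta_1>\Delta_2=\Delta_3=\Delta_6$ is therefore impossible, although condition (c) does not depend on finitely many terms.

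## References

[1] J. W. Barrett, W. B. Liu: Finite element approximation of the $p$-Laplacian, Math. Comp. 61 (1993) 523–537.

[2] S. N. Bernstein: Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues, C. R. Acad. Sci. Paris 206 (1938) 1520–1523.

[3] G. J. Butler, F. B. Richards: An $L_p$ saturation theorem for splines, Canad. J. Math. 24 (1972) 957–966.

[4] R. A. DeVore, G. G. Lorentz: Constructive Approximation, Springer, Berlin (1993).

[5] D. Gaier: Saturation bei Spline-Approximation und Quadratur, Numer. Math. 16 (1970) 129–140.

[6] M. Á. Goberna, M. A. López, S.-Y. Wu: Separation by hyperplanes: a linear semi-infinite programming approach, in: Semi-Infinite Programming. Recent Advances, Kluwer, Dordrecht (2001) 255–269.

[7] W. Hoeffding: Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

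[8] M. A. López, S.-Y. Wu, C. Ling, L. Qi: A mathematical programming approach to strong separation in normed spaces, J. Convex Anal. 17 (2010) 211–227.

[9] P. Mironescu: Superposition with subunitary powers in Sobolev spaces, C. R. Math. Acad. Sci. Paris 353 (2015) 483–487.

[10] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, J. Lygeros: From infinite to finite programs: explicit error bounds with applications to approximate dynamic programming, SIAM J. Optim. 28 (2018) 1968–1998; arXiv:1701.06379.

[11] K. I. Oskolkov: Approximation properties of summable functions on sets of full measure, Math. USSR-Sb. 32 (1977) 489–514.

[12] F. Richards: On the saturation class for spline functions, Proc. Amer. Math. Soc. 33 (1972) 471–476.
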